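# On the least stable predictor of a given memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the error rate of a finite-memory predictor can differ between two independent samples. We prove three extremal theorems for an arbitrary stationary binary sequence whose past and future are independent at distance $r$. First, the sequence can be coupled to lie below a moving maximum of $r$ independent bits whose runs of zeros decay at the same exponential rate. Second, its probabilities $a_m$ of $m$ consecutive zeros and $b_n$ of $n$ consecutive ones satisfy $a_m^{1/m}+b_n^{1/n}\le 2r/(r+1)$, and this constant is optimal. Third, for a given mean, the variance of a sum of two or more consecutive terms is maximized only by a moving maximum or its complement. We then consider a fixed binary Markov environment with positive transition probabilities and Bayes error $L^*<1/2$, and find the optimal large-sample critical value for testing the stability of $N$ predictors of memory $k$ simultaneously. For samples of sizes $m$ and $n$, as $k\to\infty$ it is asymptotic to $(1-2L^*)\sqrt{\kappa k(1/m+1/n)}$ times a Gaussian quantile, where $\kappa\approx0.223$ is universal.

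## 1 Introduction

Let $\{X_t:t\in\mathbb Z\}$ be a stationary Markov chain of order $k^*$ with values in $\{-1,1\}$, called the *environment*. A predictor of *memory* $k$ guesses $X_t$ from the preceding $k$ symbols. Ratsaby [13] measures the stability of a predictor by comparing its performance on two samples, and bounds the difference in terms of the predictor's complexity. For $k\ge k^*$ his bound is proportional to $k-k^*+2$ and to a mixing constant of the environment. It leaves open how much instability a given memory can really produce, and which predictors produce it.

The question is nontrivial even when the symbols are independent. The errors then form a stationary sequence whose past and future are independent at distance $r=k+1$. The standard treatment, due to Hoeffding [6] and generalized by Janson [7], splits such a sequence into $r$ subsequences of independent terms. Without stationarity nothing is lost, because one may repeat each of a series of independent bits $r$ times. A predictor that only sees a sliding window has no clock and cannot do this. Giving the blocks a random phase restores stationarity but destroys the independence of past and future.

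We show that in the stationary problem the repeated blocks are replaced by a *marker rule*, which errs for as long as a rare pattern remains in its window. For every $r$, marker rules are extremal for stochastic order given the decay rate of error-free runs (Theorem 3), for the decay rates of the two kinds of runs (Theorem 5), and for variance given the mean (Theorem 8). The main result, Theorem 10, transfers the last statement to a Markov environment with positive transition probabilities. In the limit of large samples and long memory, it gives the exact dependence of stability on memory, on the number of candidate predictors and on the environment.

The sharp results of this type that we know in the literature concern $r=2$. In that case the variance inequality is due to Katz [8] and Ahlswede and Katona [1] for matrices and graphs, and to Gandolfi, Keane and de Valk [5] for general sequences. For $r=2$ and undirected graphs, the limiting form of the run inequality is a conjecture of Nikiforov [11] on the spectral radii of a graph and its complement. It was proved by Terpai [16] after progress by Csikvári [2]. Our argument covers every $r$ and every run length, and needs no symmetry. Liggett, Schonmann and Stacey [9] compare finitely dependent processes with product measures when the marginal density is extreme enough. Theorem 3 uses a different comparison family, needs no density assumption and has the optimal parameter for each individual process.

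Several ingredients come from earlier work. Marker rules were used by Feldmann et al. [4] to partition de Bruijn graphs. The induction in Lemma 7 is that of the Lovász local lemma [3, 14]. The local resampling in the proof of Theorem 3 is in the spirit of [10]. The proof of Theorem 5 uses a renewal inequality, as does Zakharov's bound [17] for sets of words with no suffix-prefix overlap.

All proofs are in Appendix A.

## 2 Setup

Let $\mathcal H_k$ be the set of all functions $h:\{-1,1\}^k\to\{-1,1\}$. The *error sequence* of $h\in\mathcal H_k$ is
$$Y^h_t:=\mathbb I\{h(X_{t-k},\ldots,X_{t-1})\ne X_t\}.$$
Write $L(h):=\mathbb E Y^h_0$ and $L_m(h):=\frac1m\sum_{t=1}^mY^h_t$. Let $L'_n(h)$ be the corresponding average of $n$ errors on an independent copy of the environment. The *discrepancy* of $h$ is
$$\Psi_{m,n}(h):=L'_n(h)-L_m(h).\tag{1}$$
In [13] the two terms are margin errors taken at different margin levels. Here both are ordinary error rates.

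Let $\eta_t$ be the smaller of the two conditional probabilities of $X_t$ given the past. The Bayes error is $L^*:=\mathbb E\eta_0$, and we put $\Delta:=1-2L^*$. The next assumption is used only in sections 6 and 7.

**Assumption 1.** All transition probabilities of the environment lie in $[\alpha,1-\alpha]$ for some $\alpha>0$, and $\Delta>0$.

The condition $\Delta>0$ only excludes fair coin tossing. Sections 3 to 5 concern the following class of sequences.

**Definition 1.** *(Range)* A random sequence $\{Y_t:t\in\mathbb Z\}$ has *range* $r\ge1$ if, for every $t$, the families $\{Y_s:s\le t\}$ and $\{Y_s:s\ge t+r\}$ are independent.

Such a sequence is also called $(r-1)$-dependent. Any function of a sliding window of $r$ independent variables has range $r$, but we do not assume such a representation.

For a stationary sequence $Y$ with values in $\{0,1\}$ define
$$a_n:=\mathbb P(Y_1=\cdots=Y_n=0),\qquad b_n:=\mathbb P(Y_1=\cdots=Y_n=1),$$
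with the convention $a_n=b_n=1$ for $n\le0$.

## 3 Marker sequences

**Definition 2.** *(Marker sequence)* Let $\xi_t$ be independent bits with $\mathbb P(\xi_t=0)=x$. The *marker sequence* of range $r$ and parameter $x$ is
$$M^x_t:=\max\{\xi_{t-r+1},\ldots,\xi_t\}.$$

For $n\geq 1$ and $0\le j\le r$ it satisfies
$$\mathbb P(M^x_1=\cdots=M^x_n=0)=x^{n+r-1},\qquad \operatorname{Cov}(M^x_0,M^x_j)=x^{r+j}-x^{2r}.\tag{2}$$

Let $Y$ be any stationary binary sequence of range $r$. Ignoring $r-1$ positions in a run gives $a_{m+n+r-1}\le a_ma_n$ for $m,n\ge1$. Hence $\limsup_j a_j^{1/j}\le a_n^{1/(n+r-1)}$ for every $n\geq1$. It follows that the *persistence rate* $\theta(Y):=\lim_n a_n^{1/n}$ exists and that
$$a_n\ge\theta(Y)^{n+r-1}.\tag{3}$$
The next theorem shows that this single number controls the probability of every increasing event.

**Theorem 3.** *Let $Y$ be a stationary binary sequence of range $r$. It can be coupled with a sequence of independent bits $\xi_t$, with $\mathbb P(\xi_t=0)=\theta(Y)$, so that almost surely, for all $t$,*
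$$Y_t=\xi_t\quad\text{whenever}\quad\xi_{t-r+1}=\cdots=\xi_{t-1}=0.\tag{4}$$
*Consequently, a coupling in which $Y_t\le M^x_t$ for all $t$ exists if and only if $x\le\theta(Y)$.*

The proof is in section A.1.

*Remark 4.* Regard $Y$ as an error sequence. Consider the event that one sample of length $n$ has no errors while an independent sample of length $n$ has error rate at least $\epsilon$. Replacing $Y$ by $M^{\theta(Y)}$ preserves the exponential rate of the first requirement. By Theorem 3 it can only increase the probability of the second. So for every $\epsilon$, the slowest exponential decay of this event over all stationary binary sequences of range $r$ is the same as over marker sequences.

## 4 Long runs

The largest possible discrepancy occurs when a predictor is always right on one sample and always wrong on the other. This has probability $a_mb_n$. Splitting into independent terms gives $\min\{a_n,b_n\}\le2^{-\lceil n/r\rceil}$. Under stationarity the true exponential rate is different.

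**Theorem 5.** *Let $Y$ be a stationary binary sequence of range $r$, let $m,n\ge1$, and put $x=a_m^{1/m}$ and $y=b_n^{1/n}$. Then*
$$y^r\le(1-x)\sum_{i=0}^{r-1}x^iy^{r-1-i},\tag{5}$$
*and consequently*
$$a_m^{1/m}+b_n^{1/n}\le\frac{2r}{r+1}.\tag{6}$$
*Conversely, if $x,y\in(0,1)$ give equality in (5), then the sequence $M^x$ has $a_m=x^{m+r-1}$ and $b_n\ge y^{n+r-1}$ for all $m,n\ge1$. This applies in particular to $x=y=r/(r+1)$.*

Thus the supremum of $\min\{a_n,b_n\}$ over all such sequences equals $(r/(r+1))^n$ to within a factor $e$, for all $n$ and $r$. The theorem has the following combinatorial consequences.

**Corollary 6.** *Let $\Sigma$ be a finite alphabet.*

*(i) Let $n\ge r$ and $A,B\subseteq\Sigma^n$. Suppose that no string of $r$ consecutive symbols occurs both in a word of $A$ and in a word of $B$. Then*
$$\min\{|A|,|B|\}\le\left(\frac r{r+1}\right)^{n-r+1}|\Sigma|^n.$$

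*(ii) Split the vertices of the directed de Bruijn graph on $\Sigma^r$ into two sets. The spectral radii of the two induced subgraphs sum to at most $2r|\Sigma|/(r+1)$.*

*(iii) Let $W$ be an $s\times s$ matrix with entries in $[0,1]$ and let $J$ be the all-ones matrix. The spectral radii of $W$ and $J-W$ sum to at most $4s/3$.*

*If $r+1$ divides $|\Sigma|$, then (i) is attained to within a factor $e$ and (ii) is attained exactly.*

Both proofs are in section A.2. In (iii), take $W$ to be an adjacency matrix plus $I/2$. This recovers Terpai's bound $4s/3-1$ for a graph and its complement [16], and gives the same bound for loopless directed graphs.

## 5 Mean square stability

We turn from the largest discrepancy to the typical one. Since the samples are independent,
$$\mathbb E\,\Psi_{m,n}(h)^2=\operatorname{Var}L_m(h)+\operatorname{Var}L_n(h).\tag{7}$$
We therefore need to bound sums of covariances.

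This cannot be done one lag at a time. For example, $\max\{\xi_{t-2},\xi_t\}$ has range 3, and its covariance at lag 2 exceeds that of the marker sequence of range 3 with the same mean. The next lemma shows that a gain at one lag forces a loss at others.

**Lemma 7.** *Let $Y$ be a stationary binary sequence of range $r$ with $q:=\mathbb P(Y_0=0)\ge1/2$. Put $c_j:=\mathbb P(Y_j=0\mid Y_0=0)$. If $j_1,\ldots,j_s$ are positive integers whose sum is at least $r$, then*
$$c_{j_1}c_{j_2}\cdots c_{j_s}\le q.$$

The proof is in section A.3. Combining these inequalities gives the following.

**Theorem 8.** *Let $Y$ be a stationary sequence of range $r$ with values in $[0,1]$ and mean $p\in(0,1)$. Put $q=\max\{p,1-p\}$ and $x=q^{1/r}$. Then for $1\le s\le r$,*
$$\sum_{j=1}^s\operatorname{Cov}(Y_0,Y_j)\le\sum_{j=1}^s\left(q^{1+j/r}-q^2\right),\tag{8}$$
*and for every $n\ge1$,*
$$\operatorname{Var}(Y_1+\cdots+Y_n)\le\operatorname{Var}(M^x_1+\cdots+M^x_n).\tag{9}$$
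*For any $n\ge2$, equality holds in (9) if and only if $Y$ or $1-Y$ has the law of $M^x$.*

The proof is in section A.4. Divide the right side of (9) by $nr$, let $n\to\infty$ and then let $r\to\infty$. The limit is
$$V(p):=2\int_0^1(q^{1+t}-q^2)\,dt=2q\left(\frac{1-q}{\ln(1/q)}-q\right),\qquad q=\max\{p,1-p\}.\tag{10}$$
With $V(0)=V(1)=0$ this function is continuous on $[0,1]$. Define
$$\kappa:=\max_{0\le p\le1}V(p).$$
Numerically $\kappa\approx0.223$, attained near $p=0.458$ and $p=0.542$.

## 6 Stability of calibrated predictor

We return to the Markov environment, under Assumption 1. Every predictor satisfies $L^*\le L(h)\le1-L^*$, so its *relative error*
$$p(h):=\frac{L(h)-L^*}{\Delta}$$
lies in $[0,1]$. Put
$$\sigma(h,h'):=\sum_{j\in\mathbb Z}\operatorname{Cov}(Y^h_0,Y^{h'}_j),\qquad\sigma^2(h):=\sigma(h,h).$$
Fix $k$ and let $m,n\to\infty$. By the central limit theorem for finite irreducible Markov chains, the variables $\Psi_{m,n}(h)/\sqrt{1/m+1/n}$ converge jointly to a centered Gaussian vector $(G_h)_{h\in\mathcal H_k}$ with covariances $\sigma(h,h')$.

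A calibrated predictor is chosen, using the first sample, from a class $\mathcal G\subseteq\mathcal H_k$. We measure complexity by $\log_2|\mathcal G|$, which plays the role of the logarithmic covering number in [13]. A threshold that holds simultaneously over $\mathcal G$ is valid for every rule of calibration.

**Definition 9.** *(Optimal critical value)* For $N\ge1$ and $0<\delta<1$, let $\epsilon_k(N,\delta)$ be the infimum of those $\epsilon>0$ such that every $\mathcal G\subseteq\mathcal H_k$ with $1\le|\mathcal G|\le N$ satisfies
$$\limsup_{m,n\to\infty}\ \mathbb P\left(\max_{h\in\mathcal G}|\Psi_{m,n}(h)|>\epsilon\sqrt{\frac1m+\frac1n}\right)\le\delta.$$

Let $z_{N,\delta}$ be the $(1-\delta)$-quantile of the largest absolute value among $N$ independent standard Gaussians. It is at most $\sqrt{2\ln(2N/\delta)}$, and it is asymptotic to $\sqrt{2\ln N}$ as $N\to\infty$.

## 7 Main result

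**Theorem 10.** *Fix an environment that satisfies Assumption 1, and let $k\to\infty$.*

*(i) Uniformly over $h\in\mathcal H_k$,*
$$\sigma^2(h)\le k\left(\Delta^2V(p(h))+o(1)\right).$$
*For every $p\in[0,1]$ there are $h_k\in\mathcal H_k$ with $p(h_k)\to p$ and $\sigma^2(h_k)/k\to\Delta^2V(p)$.*

*(ii) If $\min\{m,n\}/k\to\infty$, then*
$$\max_{h\in\mathcal H_k}\mathbb E\,\Psi_{m,n}(h)^2=(1+o(1))\,\kappa\,\Delta^2\,k\left(\frac1m+\frac1n\right).$$

*(iii) For fixed $N$ and $\delta$,*
$$\epsilon_k(N,\delta)=(1+o(1))\,(1-2L^*)\sqrt{\kappa k}\;z_{N,\delta}.\tag{11}$$

The proof is in section A.5. For $p\le1/2$, the predictors that attain the bound follow the Bayes rule, except that they reverse its decision while the window contains a word from a rare set.

Formula (11) separates three influences on stability. The complexity of the class contributes $z_{N,\delta}$. Memory contributes $\sqrt{\kappa k}$, where the bound of [13] has a factor linear in $k$. The environment contributes $1-2L^*$, and its order and mixing rate affect only the $o(1)$ term. Hence a more predictable environment admits less stable predictors. Unlike the bound of [13], formula (11) is asymptotic and does not involve a sample-dependent margin.

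## 8 Conclusions

Among stationary binary sequences of a given range, marker sequences are extremal in three senses: stochastic order, the decay rates of runs, and variance. In a Markov environment with positive transition probabilities, the variance inequality determines the asymptotically optimal threshold for a simultaneous test of stability.

Theorem 8 treats typical discrepancies. Theorems 3 and 5 treat large discrepancies when one sample is free of errors. We have not determined the optimal large-deviation exponent when both samples may contain errors, and we do not know whether marker sequences attain it.

## A Proofs

### A.1 Proof of Theorem 3

Write $\theta=\theta(Y)$. If $\theta=1$, then $Y\equiv0$ by (3) and we take $\xi\equiv0$. If $\theta=0$, take $\xi\equiv1$. Then (4) is vacuous for $r\ge2$, while for $r=1$ we have $Y\equiv1$. Assume from now on that $0<\theta<1$.

Let $T$ be the left shift on the compact space of binary sequences $Z=(Z_1,Z_2,\ldots)$, and let $P$ be the law of $(Y_1,Y_2,\ldots)$. We first construct a probability measure $\nu$ such that, for $Z$ with law $\nu$:

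(a) $\mathbb P(Z_1=0)=\theta$, and given $Z_1=0$ the sequence $TZ$ has law $\nu$;

(b) $T^{r-1}Z$ has law $P$.

For a finite measure $\mu$ define $(K\mu)(A):=\mu(Z_1=0,\ TZ\in A)$. The map $K$ is linear and weakly continuous. By stationarity, $\mu_n:=K^nP$ is given by
$$\mu_n(A)=\mathbb P\left(Y_{-n+1}=\cdots=Y_0=0,\ (Y_1,Y_2,\ldots)\in A\right).$$
Its mass is $a_n$. Since $Y$ has range $r$, its image under $T^{r-1}$ is $a_nP$. For $0<z<1/\theta$ set
$$F(z):=\sum_{n\ge0}a_nz^n,\qquad\nu_z:=\frac1{F(z)}\sum_{n\ge0}z^n\mu_n.$$
Each $\nu_z$ is a probability measure that satisfies (b), and
$$zK\nu_z=\nu_z-P/F(z).$$
By (3), $F(z)\to\infty$ as $z\uparrow1/\theta$. Any weak limit point $\nu$ therefore satisfies (b) and $K\nu=\theta\nu$, which is (a).

By (b) and stationarity, $T^rZ$ has law $P$. By (a) and (b), it also has law $P$ given $Z_1=0$. Subtracting, we obtain:

(c) given $Z_1=1$, the sequence $T^rZ$ has law $P$.

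Now draw $Z^{(0)}$ from $\nu$. For $t=1,2,\ldots$ put $\xi_t:=Z^{(t-1)}_1$ and define $Z^{(t)}$ as follows. If $\xi_t=0$, let $Z^{(t)}=TZ^{(t-1)}$. If $\xi_t=1$, take $TZ^{(t-1)}$ and redraw its first $r-1$ coordinates, using fresh randomness, from their conditional law under $\nu$ given the remaining coordinates.

We claim that $Z^{(t)}$ has law $\nu$ given $\xi_1,\ldots,\xi_t$. Suppose this holds at time $t-1$. If $\xi_t=0$, it holds at time $t$ by (a). If $\xi_t=1$, the retained coordinates have law $P$ by (c). By (b) this is their marginal law under $\nu$, so the redrawn sequence has law $\nu$. This proves the claim. Together with (a), it shows that the $\xi_t$ are independent with $\mathbb P(\xi_t=0)=\theta$.

Define $Y_s:=Z^{(0)}_s$ for $s\ge r$. By (b) this sequence has the required law. Regard $Z^{(t)}_i$ as the entry at position $t+i$. Step $t$ can change only the positions $t+1,\ldots,t+r-1$, and only if $\xi_t=1$. So if $\xi_{s-r+1}=\cdots=\xi_{s-1}=0$, position $s$ is unchanged when it is read at step $s$, and $\xi_s=Y_s$. This is (4) for all times $s\ge r$.

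To obtain a coupling on $\mathbb Z$, translate this coupling farther and farther to the left, fill the undefined coordinates with zeros, and take a weak limit point. The limit has the correct marginals. It satisfies (4) because each instance of (4) involves finitely many coordinates.

Property (4) implies $Y_t\le M^\theta_t$. For $x<\theta$ we turn further bits $\xi_t$ into ones independently. Conversely, $Y\le M^x$ implies $a_n\ge x^{n+r-1}$, and hence $x\le\theta$. ∎

### A.2 Proofs of Theorem 5 and Corollary 6

If $x=0$, then (5) reads $y^r\le y^{r-1}$. If $x=1$, then $y=0$. In both cases (5) holds, so assume $0<x<1$.

Choose $t\in\{1,\ldots,m\}$ to maximize $a_tx^{-t}$. The maximum is at least $a_mx^{-m}=1$, whereas $a_ix^{-i}\le1$ for $i\le0$. Hence $a_t>0$ and
$$a_{t-j}\le a_tx^{-j}\qquad\text{for all }j\ge0.\tag{12}$$

Fix $s\ge1$ and define the events
$$R_i:=\{Y_1=\cdots=Y_i=1\},\qquad B_j:=\{Y_{s+j}=\cdots=Y_{s+t-1}=0\},$$
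where an empty list of conditions gives the whole space. Then $\mathbb P(R_i)=b_i$ and $\mathbb P(B_j)=a_{t-j}$. We have $B_0\subseteq B_j$ for $j\ge0$. Also $R_s\cap B_0=\emptyset$, since these events disagree about $Y_s$. Therefore
$$R_{s-r}\cap B_0\subseteq\bigcup_{j=1}^r\left(R_{s-r+j-1}\setminus R_{s-r+j}\right)\cap B_j.$$
In each intersection, including the one on the left, the two events are independent because $Y$ has range $r$. Take probabilities, apply (12) and divide by $a_t$:
$$b_{s-r}\le\sum_{j=1}^r\left(b_{s-r+j-1}-b_{s-r+j}\right)x^{-j}.$$
Collecting terms and multiplying by $x^r$ gives
$$b_s\le(1-x)\sum_{l=1}^rx^{l-1}b_{s-l}\qquad(s\ge1).\tag{13}$$

The function $v\mapsto(1-x)\sum_{l=1}^rx^{l-1}v^{-l}$ is decreasing, tends to infinity at $0$, and equals $1-x^r$ at $1$. Let $v_*\in(0,1)$ be the point where it equals 1. The sequence $v_*^s$ satisfies (13) with equality, and $b_s=1\le v_*^s$ for $s\le0$. By induction $b_s\le v_*^s$ for all $s$. Thus $y\le v_*$, which gives (5).

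To deduce (6), let $H_j:=\sum_{i=0}^jx^iy^{j-i}$. Since $H_r=xH_{r-1}+y^r$, inequality (5) says that $H_r\le H_{r-1}$. Summing the inequalities $x^iy^{r-i}+x^{r-i}y^i\le x^r+y^r$ over $0\le i\le r$ gives $2H_r\le(r+1)(x^r+y^r)$. Hence
$$(x+y)H_{r-1}=2H_r-x^r-y^r\le\frac{2r}{r+1}H_r\le\frac{2r}{r+1}H_{r-1}.$$
Either $H_{r-1}>0$ or $x=y=0$, so (6) follows.

For the converse, consider $M^x$. The event $M^x_1=1$ requires a one among $\xi_{2-r},\ldots,\xi_1$. For $1\le l\le r$, the first such one is at position $l+1-r$ with probability $(1-x)x^{l-1}$. In that case $M^x_1=\cdots=M^x_l=1$, and the later terms depend only on later bits. So the run probabilities of $M^x$ satisfy (13) with equality. Equality in (5) means $y=v_*$. Since $b_s=1\ge y^{s+r-1}$ for $1-r\le s\le0$, induction gives $b_s\ge y^{s+r-1}$ for all $s\ge1$. The value of $a_m$ is given by (2). ∎

We now prove the corollary. Let $\zeta_t$ be independent uniform symbols of $\Sigma$.

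For (i), put $Y_t=0$ if the string $\zeta_{t-r+1}\cdots\zeta_t$ occurs in a word of $A$, and $Y_t=1$ otherwise. The densities of $A$ and $B$ are at most $a_{n-r+1}$ and $b_{n-r+1}$ respectively. Apply (6).

For (ii), let $Y_t$ indicate which of the two sets contains $\zeta_{t-r+1}\cdots\zeta_t$. Then $|\Sigma|^{n+r-1}a_n$ and $|\Sigma|^{n+r-1}b_n$ count the walks with $n$ vertices in the two subgraphs. Their $n$th roots tend to the spectral radii by Gelfand's formula. Apply (6).

For (iii), let $\Sigma=\{1,\ldots,s\}$. Given $\zeta$, independently put $Y_t=0$ with probability $W(\zeta_{t-1},\zeta_t)$. This sequence is stationary of range 2, with
$$a_n=s^{-n-1}\mathbf 1^{\mathsf T}W^n\mathbf 1,\qquad b_n=s^{-n-1}\mathbf 1^{\mathsf T}(J-W)^n\mathbf 1.$$
Conclude as in (ii).

If $r+1$ divides $|\Sigma|$, call a fraction $1/(r+1)$ of the symbols markers. Classify strings of length $r$ by whether they contain a marker. This realizes $M^{r/(r+1)}$, which gives equality in (ii). For (i), take the words with no marker and the words with a marker in every window of length $r$. Both sets have density at least $(r/(r+1))^n$, and $(r/(r+1))^{r-1}\ge1/e$. ∎

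### A.3 Proof of Lemma 7

Put $\Pi:=c_{j_1}\cdots c_{j_s}$. We may assume $\Pi\ge q$. Extend $j_i$ to all $i\in\mathbb Z$ with period $s$, and let $t_0=0$ and $t_i=t_{i-1}+j_i$. Define
$$E_i:=\{Y_{t_{i-1}}=0,\ Y_{t_i}=1\},\qquad\text{so that}\quad\mathbb P(E_i)=q(1-c_{j_i}).$$
Let $u_i$ be the probability that none of $E_1,\ldots,E_i$ occurs, with $u_i=1$ for $i\le0$. Any $s$ consecutive gaps sum to at least $r$, so $E_i$ is independent of the family $\{E_l:1\le l\le i-1-s\}$. Consequently
$$u_i\ge u_{i-1}-q(1-c_{j_i})\,u_{i-1-s}\qquad(i\ge1).$$

We show by induction that $u_i\ge c_{j_i}u_{i-1}$. This is trivial for $i\le0$. If it holds for all smaller indices, then $u_{i-1}\ge\Pi u_{i-1-s}\ge qu_{i-1-s}$. The last display then gives $u_i\ge u_{i-1}-(1-c_{j_i})u_{i-1}$, as required. Therefore
$$u_{ns}\ge\Pi^n\qquad(n\ge1).\tag{14}$$

If none of $E_1,\ldots,E_{ns}$ occurs, then $Y_{t_0}\ge Y_{t_s}\ge\cdots\ge Y_{t_{ns}}$. These $n+1$ bits are independent. There are $n+2$ nonincreasing patterns, and each has probability at most $q^{n+1}$ because $q\ge1/2$. So $\Pi^n\le(n+2)q^{n+1}$ for all $n$, which forces $\Pi\le q$. ∎

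### A.4 Proof of Theorem 8

*The inequalities.* Replace $Y_t$ by $\mathbb I\{U_t\le Y_t\}$, where the $U_t$ are independent uniform variables on $[0,1]$, independent of $Y$. This preserves stationarity, the range, the mean and all covariances at nonzero lags. Passing to $1-Y$ also preserves covariances. So in proving (8) we may assume that $Y$ is binary with $\mathbb P(Y_0=0)=q$. Then $\operatorname{Cov}(Y_0,Y_j)=q(c_j-q)$, and we must show that
$$\sum_{j=1}^sc_j\le\sum_{j=1}^sx^j\qquad(1\le s\le r).\tag{15}$$

Write $c_j=x^{f_j}$ with $f_j\in[0,\infty]$. For $1\le n\le r$ define
$$g(n):=\inf\{f_{j_1}+\cdots+f_{j_l}:\ l\ge1,\ j_i\geq 1,\ j_1+\cdots+j_l\ge n\}.$$
The function $g$ is nonnegative, nondecreasing and subadditive, and $g(n)\le f_n$. Lemma 7 gives $g(r)\ge r$. Since $c_r=q$ we have $f_r=r$, so $g(r)=r$ and $g$ is finite.

Let $A_s:=\frac2{s(s+1)}\sum_{j=1}^sg(j)$. For $s<r$, average the inequalities $g(s+1)\le g(j)+g(s+1-j)$ over $1\le j\le s$. This gives $g(s+1)/(s+1)\le A_s$. Moreover,
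$$A_{s+1}=\frac s{s+2}A_s+\frac2{s+2}\cdot\frac{g(s+1)}{s+1},$$
so $A_s\ge A_{s+1}\ge g(s+1)/(s+1)$. Hence $A_1\ge\cdots\ge A_r\ge g(r)/r=1$, that is,
$$\sum_{j=1}^s(g(j)-j)\ge0\qquad(1\le s\le r).\tag{16}$$

The convex function $t\mapsto x^t$ lies above its tangent at $g(j)$. Thus
$$\sum_{j=1}^s\left(x^j-x^{g(j)}\right)\ge\ln(1/x)\sum_{j=1}^sx^{g(j)}\,(g(j)-j).$$
The weights $x^{g(j)}$ are positive and nonincreasing, so the right side is nonnegative by (16) and summation by parts. Since $c_j\le x^{g(j)}$, this proves (15), and hence (8).

For the original sequence,
$$\operatorname{Var}\sum_{t=1}^nY_t=n\operatorname{Var}Y_0+2\sum_{s=1}^{n-1}\sum_{j=1}^s\operatorname{Cov}(Y_0,Y_j).\tag{17}$$
We have $\operatorname{Var}Y_0\le p(1-p)$, and covariances vanish from lag $r$ on. So (8) and (2) imply (9).

*The case of equality.* Suppose that (9) is an equality for some $n\ge2$. By (17), $\operatorname{Var}Y_0=p(1-p)$, so $Y$ is binary. Also (8) is an equality for $s=1$. After complementing if necessary, $\mathbb P(Y_0=0)=q$ and $c_1=x$.

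Apply (14) with $r$ gaps equal to 1, for which $\Pi=q$. It gives
$$x^{lr}\le\mathbb P(Y_0\ge Y_1\ge\cdots\ge Y_{lr})\le\sum_{j=0}^{lr+1}b_j\,a_{lr+2-j-r}\qquad(l\ge1).$$
For the second inequality we sum over the number $j$ of initial ones and ignore the next $r-1$ positions. If both $\theta(Y)$ and $\theta(1-Y)$ were less than $x$, the right side would be exponentially smaller than the left. So one of $Y$ and $1-Y$, call it $Y'$, has $\theta(Y')\ge x$.

By Theorem 3 we can arrange that $Y'_t\le M^x_t$ for all $t$. But $\mathbb EY'_t\ge1-q=\mathbb EM^x_t$, so $Y'=M^x$ almost surely. The converse is immediate. ∎

### A.5 Proof of Theorem 10

Implied constants may depend on the environment, but not on $k$ or on the predictors.

*Step 1: approximation by sequences of finite range.* We use coupling from the past [12]. Take independent uniform variables $U_t$, and set $X_t=1$ exactly when $U_t$ is at most the probability of a 1 from the current state. Any $k^*$ consecutive values $U_s\le\alpha$ reset the state to all ones. Resets occur infinitely often in the past, so this rule defines the stationary environment as a function of $U$.

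Let $Z_t\in[0,1]$ be a fixed function of $X_{t-w+1},\ldots,X_t$, and let $d\ge0$. Define $Z'_t$ by evaluating the same function on a chain that starts from the all-ones state at time $t-w-d$ and is driven by the same $U$. Then $Z'_t$ depends only on $U_{t-w-d+1},\ldots,U_t$, so $Z'$ is stationary of range $w+d$. A reset during the first $d$ steps makes the two values agree. Hence
$$\mathbb P(Z_t\ne Z'_t)=O(\lambda^d)\tag{18}$$
for a constant $\lambda<1$.

For $j\ge w$ take $d=j-w$. Then $Z'_j$ is independent of $\{X_s:s\le0\}$. So the covariance of $Z_j$ with any $[0,1]$-valued function of $\{X_s:s\le0\}$ is $O(\lambda^{j-w})$.

For jointly stationary sequences define
$$\langle Z,\tilde Z\rangle:=\frac1k\sum_{|j|\le k}\operatorname{Cov}(Z_0,\tilde Z_j).$$
Error sequences have $w=k+1$, so the covariance bound yields
$$\sigma(h,h')=k\langle Y^h,Y^{h'}\rangle+O(1),\qquad m\operatorname{Var}L_m(h)=\sigma^2(h)+O(k^2/m).\tag{19}$$

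*Step 2: local averaging.* Let $\ell=\lceil\sqrt k\rceil$ and write $\bar Z_t:=\frac1\ell\sum_{i=0}^{\ell-1}Z_{t-i}$. Consider jointly stationary sequences with values in $[0,1]$. Replacing both arguments of $\langle\cdot,\cdot\rangle$ by their local averages changes it by $O(\ell/k)$, since this only averages over shifts of the summation interval by less than $\ell$. Changing the terms of either argument by $o(1)$ in $L^1$ changes it by $o(1)$.

It follows from (19) that if such sequences $Z^h$ satisfy
$$\mathbb E\left|\bar Y^h_0-L^*-\Delta Z^h_0\right|=o(1),\tag{20}$$
then
$$p(h)=\mathbb EZ^h_0+o(1),\qquad\sigma(h,h')=k\left(\Delta^2\langle Z^h,Z^{h'}\rangle+o(1)\right).\tag{21}$$
These errors are uniform in the predictors whenever the error in (20) is.

*Step 3: the upper bound in (i).* Let $e_t$ be the conditional expectation of $Y^h_t$ given $\{X_s:s<t\}$. Then $\eta_t\le e_t\le1-\eta_t$. The variables $Y^h_t-e_t$ are martingale differences bounded by 1, so $\mathbb E|\bar Y^h_0-\bar e_0|\le\ell^{-1/2}$. By the ergodic theorem, $\mathbb E|\bar\eta_0-L^*|\to0$. Thus the expected distance of $\bar Y^h_0$ from the interval $[L^*,1-L^*]$ is $o(1)$, uniformly in $h$.

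Let $Z_t$ be the point of $[0,1]$ nearest to $(\bar Y^h_t-L^*)/\Delta$. It is a function of $k+\ell$ consecutive symbols. Let $Z^h$ be its approximation from Step 1 with $d=\ell$. Then $Z^h$ has range $r=k+2\ell$, and by (18) it satisfies (20) uniformly in $h$.

Apply (8) with $s=k$ and $q=\max\{\mathbb EZ^h_0,\,1-\mathbb EZ^h_0\}$; the case $q=1$ is trivial. We obtain
$$\langle Z^h,Z^h\rangle\le\frac1k+\frac2k\sum_{j=1}^k\left(q^{1+j/r}-q^2\right)=V(\mathbb EZ^h_0)+o(1).$$
The error is uniform in $q\in[1/2,1]$ because $r/k\to1$. Now (21) and the uniform continuity of $V$ give the upper bound.

*Step 4: construction of extremal predictors.* Fix $N\ge1$ and $p\in[0,1]$. We construct $h^1,\ldots,h^N\in\mathcal H_k$ such that
$$p(h^i)\to p,\qquad\sigma(h^i,h^{i'})/k\to\Delta^2V(p)\,\mathbb I\{i=i'\}.\tag{22}$$
Negating a predictor complements its error sequence, so we may assume $p\le1/2$.

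Put $r=k-\ell+1$ and $x=(1-p)^{1/r}$. For each $i\le N$ and each word $v\in\{-1,1\}^\ell$, choose an independent bit $\chi_i(v)$ that equals 0 with probability $x$. Define
$$\xi^i_t:=\chi_i(X_{t-\ell+1},\ldots,X_t),\qquad W^i_t:=\max\{\xi^i_{t-r},\ldots,\xi^i_{t-1}\}.$$
For fixed $\chi$, the bit $W^i_t$ is a function of $X_{t-k},\ldots,X_{t-1}$. For $k\ge k^*$, let $h^i$ make the Bayes prediction when $W^i_t=0$ and the opposite prediction when $W^i_t=1$.

We show that for most $\chi$ the bits $\xi^i_t$ behave as if they were independent. Let $\phi$ be any $[0,1]$-valued function of $\{\xi^i_t:i\le N,\ -2k\le t\le k\}$. Let $\Phi(\chi)$ be its expectation over the environment. Let $\phi_0$ be its expectation when all these bits are independent and equal 0 with probability $x$.

Take two independent copies of the environment, and consider the $6k+2$ words of length $\ell$ that end at times $-2k,\ldots,k$ in the two copies. Any two of these words, even overlapping ones, coincide with probability at most $(1-\alpha)^\ell$. Indeed, each symbol of the later word must take a value determined by earlier symbols or by the other copy. So all the words are distinct with probability $1-O(k^2(1-\alpha)^\ell)=1-o(1)$.

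When the words are distinct, the bits that $\chi$ assigns to them are independent. Hence
$$\mathbb E_\chi\Phi=\phi_0+o(1),\qquad\mathbb E_\chi\Phi^2=\phi_0^2+o(1),$$
uniformly in $\phi$. Thus $\Phi-\phi_0\to0$ in probability.

Apply this to the following functions, whose number depends only on $N$:
$$W^i_0,\qquad\frac1{2k+1}\sum_{|j|\le k}W^i_0W^{i'}_j,\qquad\mathbb I\{W^i\text{ is not constant on }[-\ell+1,0]\}.$$
With independent bits, the $W^i$ are independent marker sequences of range $r$ and mean $p$. Their covariances are given by (2), and each changes value at a given step with probability $2x^r(1-x)=O(1/k)$. We can therefore fix $\chi$ for each $k$ so that
$$\mathbb EW^i_0\to p,\qquad\langle W^i,W^{i'}\rangle\to V(p)\,\mathbb I\{i=i'\},$$
and so that each $W^i$ is constant on $[-\ell+1,0]$ with probability $1-o(1)$.

Let $Y^*$ be the error sequence of the Bayes rule. When $W^i$ is constant on $[-\ell+1,0]$, the average $\bar Y^{h^i}_0$ equals $\bar Y^*_0$ if $W^i_0=0$, and equals $1-\bar Y^*_0$ if $W^i_0=1$. Since $\bar Y^*_0\to L^*$ in $L^1$, condition (20) holds with $Z^{h^i}=W^i$. Now (21) gives (22). The case $N=1$ completes the proof of (i).

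*Step 5: parts (ii) and (iii).* Put $s_k^2:=\max_{h\in\mathcal H_k}\sigma^2(h)$. By (i),
$$s_k^2=(1+o(1))\,\kappa\Delta^2k.$$
Part (ii) follows from this, (7) and (19).

For $\epsilon>0$, the limit in Definition 9 equals $\mathbb P(\max_{h\in\mathcal G}|G_h|>\epsilon)$. Šidák's inequality [15] states that every centered Gaussian vector satisfies
$$\mathbb P\left(\max_h|G_h|\le\epsilon\right)\ge\prod_h\mathbb P(|G_h|\le\epsilon).$$
For $\epsilon=s_kz_{N,\delta}$ and at most $N$ predictors, the product is at least $1-\delta$. Hence $\epsilon_k(N,\delta)\le s_kz_{N,\delta}$.

For the reverse inequality, take the predictors in (22) with $V(p)=\kappa$. The vector $(G_{h^i})_{i\le N}/(\Delta\sqrt{\kappa k})$ converges in law to a standard Gaussian vector. So for every $0<z<z_{N,\delta}$ and all large $k$,
$$\mathbb P\left(\max_{i\le N}|G_{h^i}|>z\Delta\sqrt{\kappa k}\right)>\delta.$$
Thus $\epsilon_k(N,\delta)\ge z\Delta\sqrt{\kappa k}$ for all large $k$. Letting $z\uparrow z_{N,\delta}$ proves (iii). ∎

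## References

[1] R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. *Acta Mathematica Academiae Scientiarum Hungaricae*, 32:97–120, 1978.

[2] P. Csikvári. On a conjecture of V. Nikiforov. *Discrete Mathematics*, 309:4522–4526, 2009.

[3] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

[4] R. Feldmann, B. Monien, P. Mysliwietz, and S. Tschöke. A better upper bound on the bisection width of de Bruijn networks. In *Proceedings of STACS*, 1997.

[5] A. Gandolfi, M. Keane, and V. de Valk. Extremal two-correlations of two-valued stationary one-dependent processes. *Probability Theory and Related Fields*, 80:475–480, 1989.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

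[7] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24:234–248, 2004.

[8] M. Katz. Rearrangements of (0,1) matrices. *Israel Journal of Mathematics*, 9:53–72, 1971.

[9] T. M. Liggett, R. H. Schonmann, and A. M. Stacey. Domination by product measures. *Annals of Probability*, 25:71–95, 1997.

[10] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[11] V. Nikiforov. Eigenvalue problems of Nordhaus–Gaddum type. *Discrete Mathematics*, 307:774–780, 2007.

[12] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[13] J. Ratsaby. On how complexity affects the stability of a predictor. In *Proceedings of AISTATS*, PMLR 84, 2018.

[14] J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.

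[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[16] T. Terpai. Proof of a conjecture of V. Nikiforov. *Combinatorica*, 31:739–754, 2011.

[17] D. Zakharov. An isoperimetric inequality for word overlap. arXiv:2602.20143, 2026.
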